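# Rank-based estimation and transfer learning for high-dimensional survival data at the minimax rate on every sub-Gaussian design

Claude

*Autonomous unpublished manuscript*

**Abstract.** The transformation model with unknown transformation and unknown error law is usually fitted by maximizing the C-index. That criterion is hard to optimize, and it does not identify the coefficients when the active covariates are discrete. We construct a rank-based estimator, computable in polynomial time, with error of order $\{s\log(ep/s)/n\}^{1/2}$ for every sub-Gaussian design with nondegenerate covariance. No covariate needs a density, censoring may depend on the covariates in an unknown way, and no relation among $n$, $p$ and $s$ is imposed. The rate cannot be improved even if the transformation and the error law are known. The estimator alternates between concordance comparisons within risk strata and a convex program that recovers the spacing of the strata through a symmetry of covariances across time. The error bound is stable under misspecification of the index. This yields a transfer method that needs no source detection, can exploit sources that are individually dissimilar to the target, and is rate optimal for a bounded number of sources.

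**Keywords:** Concordance index; Covariate-dependent censoring; Discrete covariates; Minimax rate; Negative transfer.

## 1 Introduction

Prognostic studies in intensive care often have few patients, many recorded features and heavy censoring. Qiao, Jiang and Lin (2025) studied 229 patients with one type of staphylococcal sepsis, using 102 covariates and nine related cohorts. To avoid assuming proportional hazards, they adopted the model $g(T)=\beta^\top X+\varepsilon$, with both $g$ and the law of $\varepsilon$ unknown. They used the concordance index (C-index) to estimate $\beta$ and to choose the cohorts from which to borrow. They also asked whether the remaining cohorts could be used without risk of negative transfer.

A more basic question comes first: how well can $\beta$ be estimated in this model by a feasible algorithm, with covariates like these? Several of the selected predictors, such as organ-failure and coma scores, are integers, and the C-index is poorly suited to such variables. Let $X$ be uniform on $\{-1,1\}^p$. All the vectors $(\cos\phi,\sin\phi,0,\dots,0)^\top$ with $0<\phi<\pi/4$ order the patients identically, so they have the same C-index in every sample. Adding source cohorts does not change this. The usual remedy is to assume that a continuous covariate has a nonzero coefficient. In a sparse model, however, the active covariates are what we are trying to find.

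Maximum rank correlation is due to Han (1987), and Khan and Tamer (2007) extended it to covariate-dependent censoring. Fan et al. (2020) obtained the rate $(p/n)^{1/2}$ for the global maximizer, assuming that the population criterion has a negative definite Hessian. Han et al. (2017) analysed local optima of a smoothed, penalized criterion with continuous covariates. Convex methods attain the sparse parametric rate under Gaussian or elliptical assumptions (Plan and Vershynin, 2016; Tan, 2016). For general sub-Gaussian designs, the one-bit bound of Ai et al. (2014) contains a term that does not vanish as $n$ grows. Isotonic methods allow general designs but give nonparametric rates (Kakade et al., 2011; Dai et al., 2022). Transfer methods with sharp rates have been developed for models with a specified link (Li, Cai and Li, 2022; Tian and Feng, 2023).

In this paper we show that, for rates of estimation, the censored transformation model is as easy as sparse linear regression on every well-conditioned sub-Gaussian design. Three difficulties arise.

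First, comparisons at a common time reveal only the order of the risk scores. Their spacing must be found by comparing survival curves at different times. That curves can carry such information goes back to Levine (1970). Related identification arguments appear in Ridder (1990) and D'Haultfœuille and Février (2015). Those arguments start from known conditional distributions, whereas in high dimensions no two patients need share a covariate vector.

Second, $g$ and the error law need not be identified, so they cannot be estimated and plugged in. We use an identity that determines $\beta$ stably without determining them (Theorem 1).

Third, the censoring law is an arbitrary function of $p$ variables, so inverse probability weighting is unavailable. We instead build strata in which the index is nearly constant. Censoring is then nearly independent within each stratum. Better coefficients give better strata and conversely, and one pass through this cycle halves the error (Theorem 2).

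Section 2 describes the model, the algorithms and their guarantees, including the transfer bound (Theorem 3) and matching lower bounds (Theorem 4). Section 3 concludes. Complete proofs follow in the Supplementary Materials.

## 2 Methodology

### 2.1 Transformation Model

Let $T$ be a survival time, $C$ a censoring time and $X\in\mathbb R^p$ a covariate vector. Follow-up ends at a known time $\tau$, so that $C\le\tau$. We observe $n$ independent copies of $(Y,\Delta,X)$, where $Y=T\wedge C$ and $\Delta=I(T\le C)$. The model is

$$
g(T)=\theta+\varepsilon,\qquad \theta=\beta^\top X+\rho,\qquad \|\beta\|_2=1,\quad \|\beta\|_0\le s. \tag{1}
$$

Here $g$ is an unknown increasing bijection from $(0,\infty)$ onto $\mathbb R$. The standard model has $\rho=0$. We allow an unobserved perturbation $\rho$, arbitrarily dependent on $X$, because this is needed for transfer. Its sub-Gaussian norm $\eta=\|\rho\|_{\psi_2}$ is unknown.

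We normalize locations by $g(\tau)=0$ and $EX=0$. The data need not actually be centred: a shift of $X$ only translates the grid in Step 1 below, and the proofs hold for any translate. We assume the following.

**(C1)** For every unit vector $v$, $\|v^\top X\|_{\psi_2}\le\kappa$ and $\operatorname{Var}(v^\top X)\ge1/\kappa$.

**(C2)** The error $\varepsilon$ is independent of $(X,\rho,C)$, and $P(C=\tau\mid X,\rho)\ge\pi_0>0$.

**(C3)** The distribution function $F$ of $\varepsilon$ has a continuously differentiable density $f$ with $f\ge\underline f$ and $f+|f'|\le\bar f$. Here $\underline f$ is positive and continuous, and $\bar f$ is bounded and integrable.

Condition (C1) covers binary, ordinal, continuous and mixed designs. When $\rho=0$, (C2) is the usual assumption of conditionally independent censoring with positivity. Suitable envelopes in (C3) cover the Cox, proportional odds, normal and Cauchy error laws simultaneously. We call $\kappa,\pi_0,\underline f,\bar f$ the *class constants*.

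Write $d=s\log(ep/s)$ and $H=-\log(1-F)$. When $\rho=0$, the conditional cumulative hazard is $\Lambda(t\mid X)=H\{g(t)-\beta^\top X\}$. For $q=H^{-1}$, the curve

$$
t\longmapsto-\operatorname{Cov}\big[X,\,q\{\Lambda(t\mid X)\}\big] \tag{2}
$$

is therefore constant and equal to $\operatorname{Cov}(X)\beta$. Our method rests on a converse. Any $q$ that makes (2) flat on a long enough interval gives a multiple of $\operatorname{Cov}(X)\beta$, whether or not $q$ resembles $H^{-1}$.

### 2.2 Estimation and Transfer Learning Method

The algorithm uses positive tuning constants $a_1,a_2,a_3,A,\mu,\alpha,M$. They are chosen in the Supplementary Materials and depend only on the class constants. Put $\bar s=\lceil s/\alpha^2\rceil$ and $J=\lceil\alpha^{-1/2}\rceil$. Let $\mathcal T(u)$ keep the $\bar s$ entries of $u$ that are largest in absolute value and set the rest to zero. Define

$$
\|u\|_*=\max\{v^\top u:\ \|v\|_2\le1,\ \|v\|_0\le3\bar s\}.
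$$

A *round* takes a current estimate $b$, an accuracy $\delta\in(0,1]$ and a block size $N$. A *block* is a set of $N$ previously unused observations. Set $\sigma=\alpha\delta$ and $b_0=b$. Perform Steps 1 and 2 for $j=0,\dots,J-1$, and then Steps 3 and 4 once.

**Step 1. Stratify.** Define strata by the value of $\lfloor b_j^\top X/\sigma\rfloor$. Using one block, retain a stratum if it has at least $4a_1\sigma N$ members, and if the fractions of its members with $\Delta=1$ and with $Y=\tau$ are both at least $2a_2$. Call the retained collection $\mathcal K_j$.

**Step 2. Compare within strata.** Take one block, together with a reserve of four more. Match each subject $i$ of the block who lies in $\mathcal K_j$ to the first unused reserve subject $(Y_i',\Delta_i',X_i')$ in the same stratum. Compute

$$
\xi_i=\Delta_i'I(Y_i'<Y_i)-\Delta_iI(Y_i<Y_i'),\qquad
\widehat D_j=\frac1N\sum_{i\text{ matched}}\xi_i(X_i-X_i'),
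$$

and set $b_{j+1}=\mathcal T(b_j+\mu\widehat D_j)$.

**Step 3. Flatten the covariance curve.** Choose the $j$ that minimizes $\|\widehat D_j\|_*$, and use its strata and $\mathcal K=\mathcal K_j$. From one block, compute the Nelson–Aalen estimator $\widehat\Lambda_B$ in each stratum $B\in\mathcal K$. Let $t_0$ be the $\lceil a_3N\rceil$-th observed death time in that block.

From another block, let $\widehat P$ be the empirical law of the subjects lying in $\mathcal K$. Denote its expectation and covariance by $\widehat E$ and $\widehat{\operatorname{Cov}}$, and let $\widehat\Sigma=\widehat{\operatorname{Cov}}(X)$. With $B(X)$ the stratum of $X$, put

$$
\widehat m(t;q)=-\widehat{\operatorname{Cov}}\big[X,\,q\{\widehat\Lambda_{B(X)}(t)\}\big].
$$

Let $\mathcal Q$ consist of the functions $q:\mathbb R\to\mathbb R$ with $q(0)=0$ whose derivative takes values in $[1/A,A]$, is $A$-Lipschitz, is linear between consecutive points of $\sigma\mathbb Z$, and is constant on each side of $[0,\sigma\lceil A/\sigma\rceil]$. Find $\widehat q$ that solves, to additive accuracy $\sigma$,

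$$
\min_{q\in\mathcal Q}\ \max_{t_0\le t\le\tau}\ \|\widehat m(t;q)-\widehat m(\tau;q)\|_*. \tag{3}
$$

Set $\widehat\gamma=\widehat m(\tau;\widehat q)$.

**Step 4. Regress.** Starting from $u=0$, apply the update $u\leftarrow\mathcal T\{u+\mu(\widehat\gamma-\widehat\Sigma u)\}$ a total of $\lceil1/\sigma\rceil$ times. Let $b^+=u/\|u\|_2$. Return $b^+$ if $\|b^+-b\|_2\le2\delta$. Otherwise, or if any operation above is undefined, return $b$.

A round uses $6J+2$ blocks.

> **Algorithm 1 (one cohort).** The inputs are the data, $s$ and a confidence parameter $x\ge1$.
>
> 1. Let $\bar\ell\ge0$ be the largest integer for which $(6J+2)\sum_{\ell=0}^{\bar\ell-1}N_\ell\le n$, where $N_\ell=\lceil M(d+x+\bar\ell-\ell)4^\ell\rceil$.
> 2. Start from $b=0$. For $\ell=0,\dots,\bar\ell-1$, update $b$ by a round with $\delta=2^{-\ell}$ and $N=N_\ell$.
> 3. Output the final value as $\widehat\beta$.

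The observed times enter only through their ordering among themselves and relative to $\tau$. There are $O(\log n)$ rounds. Problem (3) minimizes a maximum of at most $N+1$ norms of linear maps over a polytope of dimension $O(\sqrt n)$, so it is a convex program of polynomial size. Hence the algorithm runs in time polynomial in $n$ and $p$.

Now suppose that there is a target cohort $k=0$ and there are source cohorts $k=1,\dots,K$, independent of the target. Cohort $k$ has size $n_k$ and unit coefficient vector $\beta^{(k)}$. Each cohort may have its own transformation, error law, design, horizon and censoring law.

> **Algorithm 2 (transfer).**
>
> 1. Apply Algorithm 1 to each source and to half of the target sample, obtaining $\widehat\beta^{(0)},\dots,\widehat\beta^{(K)}$.
> 2. Let the $r$ columns of $\mathbf U$ be an orthonormal basis of the span of these vectors.
> 3. Apply Algorithm 1 to the other half of the target sample, with covariates $\mathbf U^\top X$ and sparsity $r$, obtaining $\widehat u$.
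> 4. Output $\widehat\beta_{\rm Tr}=\mathbf U\widehat u$, or $0$ if $r=0$.

Regressing on estimated source directions follows the profiled transfer method of Lin et al. (2024) for linear models. Its validity here comes from the tolerance of Algorithm 1 to $\rho$.

### 2.3 Theoretical Properties

We write $a\lesssim b$ when $a$ is at most $b$ times a constant depending only on the class constants. We write $a\asymp b$ when both $a\lesssim b$ and $b\lesssim a$.

#### 2.3.1 Identification and estimation error bound

**Theorem 1 (Flat covariance curves determine the direction).** *Let $\vartheta\in[-R,R]$ and square-integrable $w_1,w_2$ have any joint distribution. For a continuously differentiable $\chi$ on $[-3R,R]$, put $m_j(y)=\operatorname{Cov}\{w_j,\chi(y-\vartheta)\}$. If $|m_j(y)-m_j(0)|\le\zeta$ for $j=1,2$ and all $y\in[-2R,0]$, then*

$$
\big|m_1(0)\operatorname{Cov}(w_2,\vartheta)-m_2(0)\operatorname{Cov}(w_1,\vartheta)\big|\le R\zeta\,\{\operatorname{sd}(w_1)+\operatorname{sd}(w_2)\}.
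$$

For a bounded index, take $w_1=v^\top X$, $w_2=\vartheta=\beta^\top X$ and $\chi=-q\circ H$. This gives the converse stated after (2), with an error linear in the departure from flatness. The proportionality theorem of Li and Duan (1989) requires a linearity condition on the design. Theorem 1 replaces it by a condition on $q$, which the statistician can enforce. Its proof uses the commutativity of convolution, as does the cross-relation method of blind channel identification (Xu et al., 1995).

Our main result is the following.

**Theorem 2 (Estimation error bound).** *Assume (1) and (C1)–(C3). For all $n$, all $1\le s\le p$ and all $x\ge1$, Algorithm 1 satisfies*

$$
\|\widehat\beta-\beta\|_2\lesssim\sqrt{\frac{s\log(ep/s)+x}{n}}+\eta
$$

*with probability at least $1-e^{-x}$.*

The constant is uniform over designs, coefficients, transformations and censoring laws in the class. In particular, it does not deteriorate as the coefficients of the continuous covariates tend to zero. Since $\widehat\beta$ is $\bar s$-sparse, its $\ell_1$ error is at most a constant times $\sqrt s$ times this bound. For $\eta=0$, consistency requires only $n\gg s\log(ep/s)$, whereas Theorem 1 of Qiao et al. (2025) assumes a target sample of order at least $s^2\log p$.

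#### 2.3.2 Transfer without source detection, and optimality

Let $\mathcal G$ be the set of cohorts that satisfy the transformation model with $\rho=0$ and (C1)–(C3), with coefficients that need not be sparse. Assume that $0\in\mathcal G$ and $\|\beta^{(0)}\|_0\le s$. The data in the other cohorts are arbitrary. For $k\in\mathcal G$, define

$$
\epsilon_k=\sqrt{(d+x)/n_k}+\min\{\|\beta^{(k)}-v\|_2:\ \|v\|_2=1,\ \|v\|_0\le s\}.
$$

**Theorem 3 (Transfer error bound).** *With probability at least $1-(K+2)e^{-x}$,*

$$
\|\widehat\beta_{\rm Tr}-\beta^{(0)}\|_2\lesssim\sqrt{\frac{K+x}{n_0}}+\inf_{\lambda\in\mathbb R^{\mathcal G}}\Big\{\Big\|\beta^{(0)}-\sum_{k\in\mathcal G}\lambda_k\beta^{(k)}\Big\|_2+\sum_{k\in\mathcal G}|\lambda_k|\epsilon_k\Big\}. \tag{4}
$$

Placing all the weight on $k=0$ shows that, for $K\lesssim d$, no collection of sources can worsen the target-only rate. Sources that are each far from the target still help if a linear combination of them is close to it. At the level of rates, this answers the question of Qiao et al. (2025).

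Now let $\mathcal A_h=\{k\in\mathcal G\setminus\{0\}:\|\beta^{(k)}-\beta^{(0)}\|_2\le h\}$ be their informative set, with total sample size $n_{\mathcal A_h}$. Place all the weight either on the target or on the largest cohort in $\{0\}\cup\mathcal A_h$. For bounded $K$ and $x$, and simultaneously for all $h$, the error is at most of order

$$
\sqrt{\frac{d}{n_0+n_{\mathcal A_h}}}+\Big(h\wedge\sqrt{\frac d{n_0}}\Big)+\frac1{\sqrt{n_0}}. \tag{5}
$$

No separation between informative and other sources is required. Standard testing arguments show that each term is necessary.

**Theorem 4 (Lower bounds).** *Let $2\le s\le p$. In each cohort, fix any design satisfying (C1), any censoring law, a known transformation, and a known standard normal or logistic error law. There is a constant $c>0$, depending only on $\kappa$, with the following properties.*

*(i) Fix a possibly empty set $\mathcal A$ of sources. For every estimator there are unit coefficient vectors, with $\beta^{(0)}$ $s$-sparse and $\|\beta^{(k)}-\beta^{(0)}\|_2\le h$ for $k\in\mathcal A$, under which the error is at least*

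$$
c\min\Big\{1,\ \sqrt{d/(n_0+n_{\mathcal A})}+\big(h\wedge\sqrt{d/n_0}\big)\Big\}
$$

*with probability at least $c$.*

*(ii) Suppose $K\ge2$ and it is known only that one of the sources has the target's coefficients. Then the same statement holds with error $c/\sqrt{n_0}$, whatever the source sample sizes.*

Taking $\mathcal A=\varnothing$ shows that Theorem 2 is minimax optimal on each individual design, whenever the envelopes in (C3) admit one of these error laws. It also shows that a source which shares only $g$ and $F$ with the target cannot improve the minimax rate.

Knowledge of $s$ is not needed in the standard model. Run Algorithm 1 on half of the sample with sparsities $1,2,4,\dots$ and $p$. Then apply items 2–4 of Algorithm 2 to these candidates. Their span has dimension at most $2+\log_2p\lesssim d$, so inequality (S.9) below gives the rate of Theorem 2.

## 3 Conclusion

An unknown transformation, an unknown error law, covariate-dependent censoring and discrete covariates together cost only a constant factor in the estimation of sparse coefficients. The optimal rate is attained in polynomial time, and it extends to transfer from a bounded number of sources without a detection step.

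The results concern rates. The constants produced by the proof are large, the tuning depends on the class constants, and we make no claim about performance at the sample sizes of the sepsis study. Condition (C3) fixes the order of the signal-to-noise ratio. We have not determined the optimal dependence on a growing number of sources, and we have not constructed confidence intervals.

## Supplementary Materials

### A. Proof of Theorem 1

Put $\Gamma_j(z)=\operatorname{Cov}\{w_j,I(\vartheta>z)\}$. Then

$$
|\Gamma_j|\le\operatorname{sd}(w_j)/2,\qquad \int_{-R}^R\Gamma_j(z)\,dz=\operatorname{Cov}(w_j,\vartheta).
$$

Since $\chi(y-\vartheta)=\chi(y+R)-\int_{-R}^R\chi'(y-z)I(\vartheta>z)\,dz$, we have $m_j(y)=-\int_{-R}^R\chi'(y-z)\Gamma_j(z)\,dz$. Therefore

$$
\int_{-R}^R\Gamma_2(z')\,m_1(-R-z')\,dz'=-\iint\chi'(-R-z-z')\,\Gamma_1(z)\Gamma_2(z')\,dz\,dz'=\int_{-R}^R\Gamma_1(z)\,m_2(-R-z)\,dz .
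$$

The arguments of $m_1$ and $m_2$ lie in $[-2R,0]$. Replacing these functions by $m_1(0)$ and $m_2(0)$ changes the left side by at most $R\zeta\operatorname{sd}(w_2)$ and the right side by at most $R\zeta\operatorname{sd}(w_1)$. ∎

### B. One round: conventions and preliminary lemmas

Theorem 2 follows by iterating the next statement.

**Proposition.** *The tuning constants can be chosen so that the following holds. Suppose that*

$$
\|b\|_0\le\bar s,\qquad\|b-\beta\|_2\le\delta\le1,\qquad\eta\le\sigma,\qquad N\ge M(d+x)/\delta^2,\qquad x\ge1. \tag{S.1}
$$

*Then, with probability at least $1-e^{-x}$, the round returns an $\bar s$-sparse vector within $\delta/2$ of $\beta$.*

We assume (S.1) throughout Sections B–D. In these sections, the positive constants $c,c'$ and those implicit in $\lesssim$ and $O(\cdot)$ do not depend on $\alpha$ or $M$. We choose $\alpha<1$ small after all the other constants, and choose $M$ last.

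An event is called *likely* if, given the earlier blocks and the likely events already established, its failure probability is at most $o(1)e^{-x}$. Here $o(1)\to0$ as $M\to\infty$ with $\alpha$ fixed, uniformly in everything else. We use $O(J)$ likely events. For large $M$, they therefore hold together with probability at least $1-e^{-x}$.

We use the Chernoff, Hoeffding and Bernstein inequalities and the usual net arguments (Vershynin, 2018, Chapters 2 and 4). In particular, there is a set $\mathcal N$ of $3\bar s$-sparse unit vectors such that

$$
\|u\|_*\le2\max_{v\in\mathcal N}v^\top u,\qquad\log|\mathcal N|\le c_\alpha d,
$$

where $c_\alpha$ depends only on $\alpha$. By (S.1), $N\sigma^2\ge M\alpha^2(d+x)$ and $N\sigma\ge M\alpha^2(x+1/\sigma)$. An event is thus likely if its failure probability is at most a constant multiple of

$$
\exp(c_\alpha d-cN\sigma^2)\qquad\text{or}\qquad\sigma^{-1}\exp(-cN\sigma). \tag{S.2}
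$$

**Choice of constants.** Note that $\|\theta\|_{\psi_2}\le\kappa+1$. Each of the following choices depends only on the class constants.

1. Choose $\varpi\in(0,1/2)$ so that $\operatorname{Var}(v^\top X\mid\mathcal E)\ge1/(2\kappa)$ for all unit $v$ and all events with $P(\mathcal E)\ge1-\varpi$. This is possible because, for an independent copy marked by a tilde, Cauchy–Schwarz gives
$$
2\operatorname{Var}(v^\top X\mid\mathcal E)\ge E\big[I_{\mathcal E}I_{\tilde{\mathcal E}}\{v^\top(X-\tilde X)\}^2\big]\ge2/\kappa-c'\sqrt\varpi .
$$

2. Choose $R_0$ so that $P(|\theta|>R_0)\le\varpi/4$, and $P(|v^\top X|>R_0)\le\varpi/4$ whenever $\|v\|_2\le3$. Set
$$
a_1=\frac{\varpi}{64(R_0+1)},\qquad a_2=\frac{\pi_0}6\min\Big\{\int_{-\infty}^{-R_0}\underline f,\ \int_{R_0}^\infty\underline f\Big\}.
$$

3. Choose $R$ so that $\int_{|z|>R}\bar f\le a_2/2$.

4. For $y\le0$, the probability $P\{\Delta=1,\,g(Y)\le y\}$ lies between $\pi_0P(\theta+\varepsilon\le y)$ and $P(\theta+\varepsilon\le y)$. Choose $a_3>0$ so that it is at least $2a_3$ at $y=-2R$. Then choose $L>2R$ so that it is at most $a_3/2$ at $y=-L$.

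5. Choose $A\ge H(R)\vee1$ so that, on $[H(-L-R),H(R)]$, the derivative of $H^{-1}$ lies in $[1/A,A]$ and is $A$-Lipschitz. This is possible by (C3), since $H'=f/(1-F)$ and $H''=f'/(1-F)+(H')^2$.

The first lemma is a standard property of thresholding at an enlarged sparsity level; compare Jain, Tewari and Kar (2014).

**Lemma 1.** *Let $z$ be $s$-sparse. Let $S$ contain the support of $z$ and the coordinates kept by $\mathcal T(u)$. Then $\|\mathcal T(u)-z\|_2\le(1+\alpha)\|(u-z)_S\|_2$.*

*Proof.* We may assume that $\bar s<p$ and that $S$ is minimal. Let $S_0$ be the set of discarded coordinates in the support of $z$, and let $i=|S_0|\le s$. At least $\bar s-s+i$ kept coordinates lie outside that support. On each of them, $|u|$ is at least as large as anywhere on $S_0$. Hence $\|u_{S_0}\|_2^2\le(s/\bar s)\|(u-z)_S\|_2^2$. The claim follows from $\mathcal T(u)-z=(u-z)_S-u_{S_0}$. ∎

**Lemma 2.** *If $\|b_j\|_2\le3$, it is likely that $P\{B(X)\in\mathcal K_j\}\ge1-\varpi$ and that every $B\in\mathcal K_j$ satisfies*

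$$
p_B:=P(B)\ge a_1\sigma,\qquad P(\Delta=1\mid B)\ge a_2,\qquad P(Y=\tau\mid B)\ge a_2. \tag{S.3}
$$

*Proof.* Merge the strata with $p_B<a_1\sigma$ into at most $1+1/(a_1\sigma)$ groups, each of mass at most $2a_1\sigma$. There are at most $1/(a_1\sigma)$ other strata. By the Chernoff and Hoeffding inequalities and (S.2), the following are likely:

- no merged group has $4a_1\sigma N$ or more members;
- every other stratum has at least $Np_B/2$ members;
- in each of those strata, the two empirical fractions are within $a_2$ of their population values.

This proves (S.3). It also shows that every stratum with $p_B\ge8a_1\sigma$ and both conditional probabilities at least $3a_2$ is retained.

By the choice of $a_2$, both probabilities are at least $3a_2$ whenever $P(|\theta|\le R_0\mid B)\ge1/2$. The discarded mass is therefore at most

$$
2P(|\theta|>R_0)+P(|b_j^\top X|>R_0)+8a_1\sigma(2R_0/\sigma+2)\le\varpi. \qquad ∎
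$$

A *population pair* is obtained by drawing a stratum $B$ with probability $p_B$ and then drawing two independent subjects from it. Each subject marginally has the population law. Define $\xi$ as in Step 2, and put

$$
U=\theta-\theta',\qquad\bar\xi=E(\xi\mid X,\rho,X',\rho').
$$

The next lemma quantifies the sign property used by Khan and Tamer (2007).

**Lemma 3.** *We have $\bar\xi U\ge0$ and $|\bar\xi|\lesssim|U|$. For each $R'\ge1$ there is $c(R')>0$, depending also on the class constants, such that $\bar\xi U\ge c(R')U^2$ whenever $|\theta|\vee|\theta'|\le R'$.*

*Proof.* Put $y=g(C\wedge C')\le0$. Almost surely,

$$
\xi=\operatorname{sgn}\big\{(\theta+\varepsilon)\wedge y-(\theta'+\varepsilon')\wedge y\big\}.
$$

Fix $(\theta,\theta',y)$, which is independent of the errors. The right side is nondecreasing in $\theta$ and has mean zero at $\theta=\theta'$. Its mean is Lipschitz in $\theta$ with constant $\int|f'|$. This proves the first two claims.

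For the third claim, assume by symmetry that $U\ge0$. The event $y=0$ has conditional probability at least $\pi_0^2$. On that event, suppose that $-R'-1\le\varepsilon'<-R'$ and $\varepsilon'-U<\varepsilon<\varepsilon'$. Raising the first index from $\theta'$ to $\theta$ then changes the sign from $-1$ to $1$. These conditions on the errors have probability at least $U\min_{[-3R'-1,0]}\underline f^{\,2}$. ∎

### C. Steps 1 and 2 produce nearly homogeneous strata

The argument uses the fact that comparisons near the current decision boundary point towards $\beta$. This idea is familiar from the learning of noisy halfspaces (Diakonikolas et al., 2020). On a general design, a small gradient does not imply closeness to $\beta$. It does imply the following.

**Lemma 4.** *For sufficiently small $\mu$, there is a function $\omega(\alpha)\ge\sqrt\alpha$, tending to zero as $\alpha\to0$, with the following property. For small $\alpha$, it is likely that the strata chosen in Step 3 satisfy the conclusions of Lemma 2 and*

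$$
V:=\sum_{B\in\mathcal K}p_B\operatorname{Var}(\theta\mid B)\le\omega(\alpha)^2\delta^2,\qquad\|U\|_{\psi_2}\lesssim\delta .
$$

*Proof.* Put $e_j=\|b_j-\beta\|_2$, and suppose that $e_j\le2\delta$. Then $\|b_j\|_2\le3$ and Lemma 2 applies. For a population pair, let $Z=X-X'$, and let $I_j$ indicate that its stratum lies in $\mathcal K_j$. Since $|b_j^\top Z|\le\sigma$ and $\eta\le\sigma$,

$$
\|U-(\beta-b_j)^\top Z\|_{\psi_2}\lesssim\sigma,\qquad\|U\|_{\psi_2}\lesssim\delta. \tag{S.4}
$$

Define $D_j=E(I_j\xi Z)$ and $G_j=E(I_j\bar\xi U)\ge0$. Lemma 3 gives $E(I_j\bar\xi^2)\lesssim G_j$. By Cauchy–Schwarz, (C1) and (S.4),

$$
\|D_j\|_2^2\lesssim G_j,\qquad D_j^\top(\beta-b_j)\ge G_j-O(\sigma\sqrt{G_j})\ge G_j/2-O(\sigma^2). \tag{S.5}
$$

We next compare $\widehat D_j$ with $D_j$. Extend the reserve to an infinite independent sequence. The $N$ summands then become independent copies of $I_j\xi Z$, whose projections on unit vectors have bounded sub-Gaussian norm. By (S.3) and Chernoff's inequality, it is likely that each retained stratum has at most $2Np_B$ members in the block and at least $2Np_B$ in the actual reserve. In that case the extension is never used. A union bound over $\mathcal N$ and (S.2) now show that $\|\widehat D_j-D_j\|_*\le\sigma$ is likely.

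For a small enough constant $\mu$, (S.5) gives

$$
\|b_j+\mu D_j-\beta\|_2^2\le e_j^2-\mu G_j/2+O(\sigma^2).
$$

By Lemma 1, $e_{j+1}\le(1+\alpha)(\|b_j+\mu D_j-\beta\|_2+\mu\sigma)$. Squaring,

$$
e_{j+1}^2\le e_j^2-\mu G_j/2+c'\alpha\delta^2 .
$$

Take $\alpha$ so small that $c'\alpha J\le3$. By induction, $e_j\le2\delta$ for all $j\le J$. Summing the last display gives $\min_jG_j\lesssim\delta^2/J\le\sqrt\alpha\,\delta^2$.

By the first part of (S.5), the selected index $j$ therefore has $\|D_j\|_*\lesssim\alpha^{1/4}\delta$. Since $\beta-b_j$ is $2\bar s$-sparse, the second part gives $G_j\lesssim\alpha^{1/4}\delta^2$ for that index. Finally, for any $R'\ge1$, Lemma 3 and (S.4) yield

$$
2V=E(I_jU^2)\le\frac{G_j}{c(R')}+(EU^4)^{1/2}\{2P(|\theta|>R')\}^{1/2}\lesssim\Big\{\frac{\alpha^{1/4}}{c(R')}+\frac1{R'}\Big\}\delta^2 .
$$

The infimum over $R'$ of the expression in braces tends to zero with $\alpha$. ∎

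### D. Steps 3 and 4 recover the coefficients

Condition on the blocks used in Steps 1 and 2, and assume the conclusions of Lemma 4. Write $\omega=\omega(\alpha)$. For $B\in\mathcal K$, let $\vartheta_B$ be the point of $[-R,R]$ nearest to $E(\theta\mid B)$. Define

$$
\vartheta=\vartheta_{B(X)},\qquad v_B=\operatorname{Var}(\theta\mid B),\qquad\Lambda_B^*(t)=H\{g(t)-\vartheta_B\}.
$$

The population version of the Nelson–Aalen estimator is

$$
\Lambda_B(t)=E\Big\{\frac{\Delta I(Y\le t)}{\pi_B(Y)}\ \Big|\ B\Big\},\qquad\pi_B(t)=P(Y\ge t\mid B).
$$

**Lemma 5.** *For $B\in\mathcal K$, we have $E\{(\theta-\vartheta_B)^2\mid B\}\lesssim v_B$ and $\sup_{t\le\tau}|\Lambda_B(t)-\Lambda_B^*(t)|\lesssim\sqrt{v_B}$.*

*Proof.* By (S.3) and the choice of $R$,

$$
a_2\le E\{F(-\theta)\mid B\}\le P(\theta\le R\mid B)+a_2/2 .
$$

Thus $\{E(\theta\mid B)-R\}_+^2\le2v_B/a_2$. The bound on $P(Y=\tau\mid B)$ gives the corresponding inequality at $-R$. The first claim follows.

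Now replace $\theta$ by $\vartheta_B$ within the stratum, leaving $C$ unchanged. The new survival time is independent of $C$, so the functional defining $\Lambda_B$ takes the value $\Lambda_B^*$. The law of $(Y,\Delta)$ changes in total variation by at most

$$
E(|\theta-\vartheta_B|\mid B)\int|f'|\lesssim\sqrt{v_B}.
$$

On $(0,\tau]$, the original at-risk probability is at least $a_2$, and the new one is at least $\pi_0\{1-F(R)\}$. The two integrands in the functional are therefore bounded and differ by $O(\sqrt{v_B})$. This proves the second claim. ∎

**Lemma 6.** *Put $m(t;q)=-\widehat{\operatorname{Cov}}[X,q\{\Lambda^*_{B(X)}(t)\}]$. The following statements are likely.*

*(a) $-L\le g(t_0)\le-2R$.*

*(b) $v^\top\widehat\Sigma v\asymp1$ for all $3\bar s$-sparse unit vectors $v$.*

*(c) $\widehat E(\beta^\top X-\vartheta)^2\lesssim\omega^2\delta^2$.*

*(d) $\sup_{t\le\tau,\ q\in\mathcal Q}\|\widehat m(t;q)-m(t;q)\|_*\lesssim\omega\delta$.*

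*Proof.* Let $N_B$ be the size of stratum $B$ in the Nelson–Aalen block, and let $\bar Y_B(t)$ be its number at risk. Put $w_B=\widehat P(B)$. By (S.3) and Chernoff's inequality, it is likely that for all $B\in\mathcal K$,

$$
N_B\asymp Np_B,\qquad w_B\asymp p_B,\qquad\bar Y_B(\tau)\ge a_2N_B/2. \tag{S.6}
$$

Part (a) follows from Hoeffding's inequality and the choice of $a_3$ and $L$.

For (b), the law of $X$ given $B(X)\in\mathcal K$ is sub-Gaussian with bounded norm. Its covariance is bounded below by the choice of $\varpi$. It is likely that $\widehat P$ is based on at least $N/4$ observations from this law. Bernstein's inequality on a net of sparse unit vectors then gives (b).

For (c), note that $\theta-E(\theta\mid B)=E(U\mid X,\rho)$. The variable $I(B\in\mathcal K)\{\beta^\top X-E(\theta\mid B)\}$ therefore has sub-Gaussian norm $O(\delta)$ and second moment $O(V+\sigma^2)$. By Bernstein's inequality, its empirical second moment is likely to be $O(V+\alpha\delta^2)$. Lemma 5 and (S.6) give $\sum_Bw_B\{E(\theta\mid B)-\vartheta_B\}^2\lesssim V$. Together these prove (c).

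For (d), condition on $\widehat P$ and on the counts $N_B$, assuming (b) and the first two relations in (S.6). Let $\bar N_B$ count the observed deaths in $B$, and define

$$
W_B(t)=\int_0^t\frac{d\bar N_B-\bar Y_B\,d\Lambda_B}{\bar Y_B\vee(a_2N_B/2)},\qquad t\le\tau .
$$

Because $\Lambda_B$ is the cause-specific cumulative hazard of observed death in the stratum, the $W_B$ are independent mean-zero martingales. This does not require independent censoring within the stratum. Each $W_B$ is bounded by a constant, and its jumps and predictable variation are $O(1/N_B)$. On (S.6) we have $\widehat\Lambda_B=\Lambda_B+W_B$.

A martingale starting at zero, with jumps bounded by $b_*$ and predictable variation at most $v_*$, satisfies

$$
P(\sup_t|W(t)|\ge z)\le2\exp\big[-z^2/\{2(v_*+b_*z)\}\big]
$$

(Shorack and Wellner, 1986, Appendix B). Since $W_B$ is also bounded, it follows that

$$
\big\|\sup_t|W_B(t)|\big\|_{\psi_2}\lesssim N_B^{-1/2}\lesssim(N\sigma)^{-1/2}. \tag{S.7}
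$$

By Lemma 5 and the bounds defining $\mathcal Q$, on (S.6) we have, uniformly in $t$ and $q$,

$$
q(\widehat\Lambda_B)-q(\Lambda_B^*)=q'(\Lambda_B^*)W_B+O(\sqrt{v_B})+O(W_B^2). \tag{S.8}
$$

Part (b) implies $\|\widehat{\operatorname{Cov}}(X,\phi)\|_*\lesssim(\widehat E\phi^2)^{1/2}$ for any variable $\phi$. We bound the contributions of the three terms in (S.8) to $\|\widehat m-m\|_*$.

*The bias term* contributes $O(\sqrt V)$.

*The quadratic term* contributes $O(\Xi)$, where $\Xi=\{\sum_Bw_B\sup_tW_B(t)^4\}^{1/2}$. Minkowski's inequality and (S.7) give $\|\Xi\|_{L^r}\lesssim r/(N\sigma)$ for all $r\ge2$. Hence $P(\Xi>\sigma)\le2e^{-cN\sigma^2}$.

*The linear term* requires cancellation across strata. Order the strata by $\vartheta_B$. For every $t$, the sequence $\Lambda_B^*(t)$ is monotone in this order and lies in $[0,A]$. Thus $q'\{\Lambda_B^*(t)\}$ is bounded by $A$ and has total variation at most $A^2$. Fix $v\in\mathcal N$ and put $c_B=\widehat{\operatorname{Cov}}(v^\top X,I_B)$. Summation by parts gives

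$$
\sup_{t,q}\Big|\sum_Bc_B\,q'\{\Lambda_B^*(t)\}W_B(t)\Big|\lesssim\max_iS_i,\qquad S_i=\sup_t\Big|\sum_{B\le i}c_BW_B(t)\Big|,
$$

where $B\le i$ refers to the first $i$ strata. The sequence $S_i$ is a submartingale, because the $W_B$ are independent and centred. Apply Doob's $L^r$ inequality first in $i$ and then in $t$. For $r\ge2$, this and (S.7) give

$$
\big\|\max_iS_i\big\|_{L^r}\le4\Big\|\sum_Bc_BW_B(\tau)\Big\|_{L^r}\lesssim\sqrt r\,\Big(\sum_B\frac{c_B^2}{N_B}\Big)^{1/2}\lesssim\sqrt{r/N}.
$$

The last step uses $N_B\asymp Nw_B$ and $\sum_Bc_B^2/w_B\le v^\top\widehat\Sigma v$. A union bound over $\mathcal N$ shows that the linear term is likely to contribute $O(\sigma)$.

Since $\sqrt V+\sigma\lesssim\omega\delta$, part (d) follows. ∎

*Proof of the Proposition.* Work on the events of Lemmas 4 and 6.

Extend the derivative of $H^{-1}$ from $[H(-L-R),H(R)]$ to $\mathbb R$ by constants. Interpolate it linearly on $\sigma\mathbb Z$ and integrate. This gives $q_0\in\mathcal Q$ that equals $H^{-1}$ on that interval up to an additive constant and an error $O(\sigma)$. By (a) and (b),

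$$
\|m(t;q_0)-\widehat{\operatorname{Cov}}(X,\vartheta)\|_*\lesssim\sigma\qquad\text{for all }t\in[t_0,\tau].
$$

By (d), the value of (3) is thus $O(\omega\delta)$. Put $\gamma=m(\tau;\widehat q)$. Applying (d) again,

$$
\sup_{t_0\le t\le\tau}\|m(t;\widehat q)-\gamma\|_*\lesssim\omega\delta,\qquad\|\widehat\gamma-\gamma\|_*\lesssim\omega\delta .
$$

By (a), $g([t_0,\tau])$ contains $[-2R,0]$. Apply Theorem 1 under $\widehat P$ with $\chi=-\widehat q\circ H$, $w_1=v^\top X$ and $w_2=\beta^\top X$, where $v$ is any $3\bar s$-sparse unit vector. This gives

$$
\big\|\gamma\,\widehat{\operatorname{Cov}}(\beta^\top X,\vartheta)-(\beta^\top\gamma)\,\widehat{\operatorname{Cov}}(X,\vartheta)\big\|_*\lesssim\omega\delta .
$$

For small $\alpha$, (b) and (c) imply

$$
\widehat{\operatorname{Var}}(\vartheta)\asymp1,\qquad\widehat{\operatorname{Cov}}(\beta^\top X,\vartheta)\asymp1,\qquad\|\widehat{\operatorname{Cov}}(X,\vartheta)-\widehat\Sigma\beta\|_*\lesssim\omega\delta .
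$$

The function $\psi(z)=-\widehat q\{H(-z)\}$ has derivative $\asymp1$ on $[-R,R]$. Therefore

$$
\beta^\top\gamma=\widehat{\operatorname{Cov}}\{\vartheta,\psi(\vartheta)\}+O(\omega\delta)\asymp1 .
$$

With $c_*=\beta^\top\gamma/\widehat{\operatorname{Cov}}(\beta^\top X,\vartheta)$, we conclude that

$$
c_*\asymp1,\qquad\|\widehat\gamma-c_*\widehat\Sigma\beta\|_*\lesssim\omega\delta .
$$

Consider one update $u\mapsto u^+$ in Step 4. The supports of $u$ and $\beta$, together with the newly kept coordinates, form a set of size at most $3\bar s$. For a small constant $\mu$, part (b) shows that the corresponding principal submatrix of $I-\mu\widehat\Sigma$ has norm at most $1-c$. By Lemma 1,

$$
\|u^+-c_*\beta\|_2\le(1+\alpha)\big\{(1-c)\|u-c_*\beta\|_2+O(\omega\delta)\big\}.
$$

For small $\alpha$, the contraction factor is at most $1-c/2$. After $\lceil1/\sigma\rceil$ updates, $\|u-c_*\beta\|_2\lesssim\omega\delta$, and hence $\|b^+-\beta\|_2\le c'\omega(\alpha)\delta$.

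The constant $c'$ does not depend on $\alpha$. Fix $\alpha$ so that $c'\omega(\alpha)\le1/2$, and then fix $M$ large. Since $\|b^+-b\|_2\le3\delta/2$, the round returns $b^+$. ∎

### E. Proofs of Theorems 2–4

From now on, $\alpha$ and $M$ are fixed and are absorbed into the constants.

*Proof of Theorem 2.* Let $\ell_*$ be the first $\ell<\bar\ell$ with $\eta>\alpha2^{-\ell}$, or $\bar\ell$ if there is none. The initial value $b=0$ is at distance 1 from $\beta$. Apply the Proposition successively to the rounds $\ell<\ell_*$, with $x+\bar\ell-\ell$ in place of $x$. The total failure probability is at most $e^{-x}\sum_{i\ge1}e^{-i}\le e^{-x}$.

Outside the failure event, the error after these rounds is at most $2^{-\ell_*}$. By the acceptance rule in Step 4, the later rounds move the estimate by at most $\sum_{\ell\ge\ell_*}2\cdot2^{-\ell}=4\cdot2^{-\ell_*}$. Therefore

$$
\|\widehat\beta-\beta\|_2\le5\max(2^{-\bar\ell},\ \eta/\alpha).
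$$

A schedule with $\bar\ell+1$ rounds would use $O\{(d+x)4^{\bar\ell}\}$ observations, and by maximality this number exceeds $n$. Thus $2^{-\bar\ell}\lesssim\{(d+x)/n\}^{1/2}$. ∎

*Proof of Theorem 3.* Fix $k\in\mathcal G$, and let $v$ attain the minimum in the definition of $\epsilon_k$. Cohort $k$ satisfies (1) with coefficient $v$ and $\rho=(\beta^{(k)}-v)^\top X$. By (C1) and Theorem 2, $\|\widehat\beta^{(k)}-\beta^{(k)}\|_2\lesssim\epsilon_k$ with probability at least $1-e^{-x}$.

Condition on the candidates, and let $e_*$ be the distance from $\beta^{(0)}$ to their span. If $r\ge1$, there is a unit vector $u\in\mathbb R^r$ with $\|\mathbf Uu-\beta^{(0)}\|_2\le\sqrt2\,e_*$. The second half of the target sample satisfies (1) and (C1)–(C3) with covariates $\mathbf U^\top X$, coefficient $u$ and $\rho=(\beta^{(0)}-\mathbf Uu)^\top X$. Theorem 2 with $s=p=r$ gives, with probability at least $1-e^{-x}$,

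$$
\|\widehat\beta_{\rm Tr}-\beta^{(0)}\|_2\lesssim e_*+\sqrt{(r+x)/n_0}. \tag{S.9}
$$

This bound is trivial when $r=0$. Finally, $r\le K+1$, and for every $\lambda$,

$$
e_*\le\Big\|\beta^{(0)}-\sum_{k\in\mathcal G}\lambda_k\beta^{(k)}\Big\|_2+\sum_{k\in\mathcal G}|\lambda_k|\,\|\widehat\beta^{(k)}-\beta^{(k)}\|_2. \qquad ∎
$$

*Proof of Theorem 4.* We use two standard facts.

First, there is a $1/2$-separated set $\mathcal V$ of $(s-1)$-sparse unit vectors in $\mathbb R^{p-1}$ with $|\mathcal V|\ge2$ and

$$
\log|\mathcal V|\gtrsim(s-1)\log\{e(p-1)/(s-1)\}\ge d/2 .
$$

This is the sparse Varshamov–Gilbert bound when $s-1\le(p-1)/8$. Otherwise it follows by packing the unit sphere of $\mathbb R^{s-1}$.

Second, suppose that $|\mathcal V|$ parameter values are $2z$-separated and that their pairwise Kullback–Leibler divergences are at most a small absolute constant times $\log|\mathcal V|$. Then every estimator has error at least $z$, with probability bounded away from zero, under one of these values (Tsybakov, 2009, Theorems 2.2 and 2.5).

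For $0<a\le1$ and $v\in\mathcal V$, put $\beta_v=(\sqrt{1-a^2},\,av^\top)^\top$. These vectors have pairwise distances in $[a/2,2a]$ and lie within $2a$ of the first coordinate vector $\mathbf e_1$. The function $(\log f)''$ is bounded for both error laws. The divergence between the laws of one uncensored observation under $\beta_v$ and $\beta_{v'}$ is therefore $O(a^2)$, and censoring cannot increase it.

For (i), first give the cohorts in $\{0\}\cup\mathcal A$ the coefficient $\beta_v$, and give all the others $\mathbf e_1$. Take $a=c\min[1,\{d/(n_0+n_{\mathcal A})\}^{1/2}]$. Next, if $h>0$, give the target $\beta_v$ and every source $\mathbf e_1$, and take $a=c\min\{1,h,(d/n_0)^{1/2}\}$. The larger of the two resulting bounds proves (i).

For (ii), take $a=c/\sqrt{n_0}$ and fix two sources at $\beta_v$ and $\beta_{v'}$, with $v\ne v'$. Fix the other sources at $\mathbf e_1$. Let the target coefficient be either $\beta_v$ or $\beta_{v'}$. Only the target sample distinguishes the two cases, and its divergence is $O(c^2)$. ∎
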